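\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{State Amplification and Masking Near the Minimum Age:\\
A Batteryless Transmitter with Rare Energy Arrivals and Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batteryless transmitter minimizes the average age of information by updating at every energy arrival. It can carry a message or conceal its energy state only by skipping arrivals. We study this trade-off in the noiseless binary channel with i.i.d.\ arrivals of rate $q$, when the average age may exceed its minimum by $\epsilon/q$ and arrivals are known $L$ slots ahead. For $\epsilon\to0$ with $q=o(\sqrt\epsilon)$, we determine the first-order region of message rate and concealed state entropy for all growth rates of $L$ outside two critical windows. Memoryless policies, which Ozel, Yener and Ulukus took to be optimal for $L=0$, give a rate of at most about $q\epsilon$. We show that the capacity for $L=0$ is asymptotic to $q\sqrt{(2-4/e)\epsilon}$ nats. A lookahead of one mean interarrival time gains a further factor of order $\sqrt{\log(1/\epsilon)}$. When $qL$ crosses the scale $1/\sqrt{\epsilon\log(1/\epsilon)}$, the capacity rises by a final factor of about $2.495$, while the largest concealable fraction of the state entropy is unchanged to first order.
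\end{abstract}

\section{Introduction}

A sensor that runs directly on harvested energy can report only when energy appears. Its update times therefore expose its energy supply, which a receiver may wish to learn or the sensor may wish to hide. The freshest schedule uses every arrival. It reveals the whole supply and leaves no freedom to carry a message. Both communication and privacy must be bought by leaving some arrivals unused, and it is natural to ask how much a small loss of freshness can buy.

In this paper, we study this question in the no battery model of Ozel, Yener and Ulukus \cite{oyu}, and we also allow the transmitter to see the arrivals $L$ slots ahead. Energy arrives with probability $q$ per slot, and the average age of information (AoI) may exceed its minimum by $\epsilon/q$. We take $\epsilon\to0$ and $q=o(\sqrt\epsilon)$, so that the age constraint is stringent and energy is scarce. Put $\ell=qL$ and
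\begin{align}
\Lambda=\log\Big(e+\frac{\min(\ell,1)}{\sqrt\epsilon}\Big),\qquad S=\sqrt{\epsilon\Lambda}. \label{scale}
\end{align}
Provided that $\ell/\sqrt\epsilon$ tends to $0$ or $\infty$, we prove that the age-constrained capacity satisfies
\begin{align}
C\sim\sqrt{2-4/e}\;qS\quad\text{if }\ell S\to0,\qquad\qquad
C\sim\frac{\pi}{\sqrt3}\,qS\quad\text{if }\ell S\to\infty. \label{cap}
\end{align}
In both cases, the largest fraction of the state entropy that can be concealed is asymptotic to $\sqrt2\,S$. Theorems \ref{thm:long} and \ref{thm:short} give the whole first-order region, including its amplification and masking boundaries. The converses allow encoders with arbitrary memory and private randomness. The windows $\ell\asymp\sqrt\epsilon$ and $\ell\asymp1/S$ are not covered.

State amplification and state masking were formulated in \cite{kim} and \cite{merhav}, and were studied for the binary energy harvesting channel in \cite{itw}. For a unit battery, the capacity is studied in \cite{unit,behc} and the age-rate trade-off in \cite{baknina}. On the side of state-dependent channels, causal state knowledge is handled by Shannon strategies \cite{shannon} and noncausal knowledge by binning \cite{kt,gp}. For finite lookahead, there are multi-letter expressions \cite{weissman}, lattice results for additive interference \cite{erez}, and results on feedback \cite{ssp,fb}. These works on lookahead impose no age constraint.

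The trade-off is driven by the unequal costs of skipping different arrivals. A skip costs the product of the gaps on its two sides. A causal transmitter can find cheap arrivals from the left gap, and a short forecast reveals logarithmically more of them. A skipped arrival, however, leaves an ordinary-looking gap that tells the receiver almost nothing. To overcome this, the forecast must contain many cheap arrivals at once, and this explains the transition in (\ref{cap}).

The closest work is \cite{oyu}. Its Section IV argues that memoryless policies are optimal without a battery, and it obtains the trade-off by varying a single transmission probability. Under our constraint, those formulas give a rate of at most $(1+o(1))q\epsilon$ and a concealed fraction of at most $\epsilon$. Our results show that, under an average AoI constraint, both are too small by unbounded factors even for $L=0$. They also bound the further gain from any forecast. Section \ref{sec:num} exhibits the gap at the parameters used in \cite{oyu}. The infinite battery results of \cite{oyu} are not affected.

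\section{System Model}\label{sec:model}

Logarithms are natural unless bits are specified, and $H_b$ is the binary entropy function. The arrivals $E=(E_t)_{t\in\mathbb Z}$ are i.i.d.\ with $\PP[E_t=1]=q$. A code of length $n$, rate $R$ and lookahead $L\in\{0,1,\dots,\infty\}$ chooses binary inputs
\begin{align}
X_t=f_t\big(M,\Omega,(E_s)_{s\le t+L}\big)\le E_t,\qquad 1\le t\le n.
\end{align}
Here $M$ is uniform on $\lceil e^{nR}\rceil$ messages, $\Omega$ is private randomness, and $M,\Omega,E$ are independent. The receiver observes $X^n$. Outside $[1,n]$ we set $X_t=E_t$. The variable $D_t=E_t-X_t$ indicates a \emph{skip}. The case $L=0$ is the no battery model of \cite{oyu}.

Let $A(t)=t-\max\{s<t:X_s=1\}$. The average AoI is
\begin{align}
A_a=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E[A(t)]-\frac12 .
\end{align}
For stationary ergodic inter-update times $V$, this equals $\E[V^2]/(2\E[V])$, the expression used in \cite{oyu}. Its minimum is $1/q-1/2$, attained by $X=E$. We impose
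\begin{align}
A_a\le c_a=\frac{1+\epsilon}{q}-\frac12. \label{age}
\end{align}
A pair $(R,\Delta)$ is achievable if some sequence of rate $R$ codes with lengths tending to infinity has vanishing error probability, satisfies (\ref{age}), and has $I(E^n;X^n)/n\to\Delta$.

\emph{State amplification and masking:} For a given $R$, amplification maximizes $\Delta$ and masking minimizes it. We treat both by describing the set $\mathcal R$ of all achievable pairs in the coordinates
\begin{align}
r=\frac{R}{qS},\qquad m=\frac1S\Big(1-\frac{\Delta}{H_b(q)}\Big),
\end{align}
with $S$ as in (\ref{scale}). Thus $mS$ is the concealed fraction of the state entropy.

\emph{Memoryless policies:} If each arrival is used with probability $p$, then (\ref{age}) reads $p\ge1/(1+\epsilon)$. The formulas of \cite[Section IV]{oyu}, together with concavity in $p$, give
\begin{align}
R\le H_b(pq)-pH_b(q)\le\epsilon\log\frac1{1-q},\qquad \Delta\ge pH_b(q)\ge(1-\epsilon)H_b(q). \label{memless}
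\end{align}

\emph{Asymptotic regimes:} We consider sequences of parameters $(q,\epsilon,L)$ with
\begin{align}
\epsilon\to0,\qquad q/\sqrt\epsilon\to0, \label{limit}
\end{align}
that lie in one of the following regimes:
\begin{align*}
\text{(I) }\ \ell/\sqrt\epsilon\to0;\qquad
\text{(II) }\ \ell/\sqrt\epsilon\to\infty\text{ and }\ell S\to0;\qquad
\text{(III) }\ \ell S\to\infty.
\end{align*}
These assumptions hold in all lemmas, and $o(1)$ refers to this limit. For each parameter value, we first take $n$ large enough that Fano terms and end effects are $o(1)$ after normalization.

Put $\ell_0=\min(\ell,1)$ and $\delta=S/\Lambda$, so that $\delta S=\epsilon$. We always have $S\to0$ and $q=o(S)$. In (I), $\Lambda\to1$ and $\ell_0=o(S)$. In (II) and (III), $\Lambda\to\infty$ and $\delta=o(S)$. Since $\epsilon=o(S)$, the pairs allowed by (\ref{memless}) shrink to the point $(r,m)=(0,0)$.

\section{Skipping Energy Arrivals}

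\subsection{Prices and the Age Constraint}

Let $a_t$ be $q$ times the distance from $t$ to the last arrival before $t$. Let $b_t$ be $q$ times the distance to the first arrival after $t$. The \emph{price} of slot $t$ is
\begin{align}
\rho_t=\frac{\min(a_t,1)\,\bar b_t}{\delta},\qquad
\bar b_t=\begin{cases}b_t,&b_t\le\ell_0,\\ 1,&b_t>\ell_0.\end{cases}
\end{align}
We write $\rho_t(x)$ for the same function of another binary sequence $x$. The price does not depend on $E_t$, depends only on slots within distance $1/q$ of $t$, and is known to the encoder at time $t$. Removing arrivals can only increase it.

For a fixed $K\ge1$, an arrival is \emph{cheap} if its price is at most $K$, and \emph{expensive} otherwise. Define the measure $\nu(\cdot)=\PP[\rho_0\in\cdot]/S$.

\begin{Lemma}\label{lem:price}
Fix $K\ge1$.

(a) For every fixed $x\ge0$, $\nu([0,x])\to x$. Moreover, $\nu([0,x])\le4\max(x,1)$ for all $x$.

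(b) Given an arrival at time $0$, the probability that it and the next arrival are both cheap is $o(S)$.

(c) If $W=qw$ satisfies $WS\to0$, then the expected number of pairs of distinct cheap arrivals in $w$ consecutive slots is $o(WS)$.

(d) In (II) and (III), $\PP[\rho_0\le K\text{ and }(a_0>1\text{ or }b_0>\ell_0)]=o(S)$.
\end{Lemma}

\begin{Proof}
The variables $a_0,b_0$ are independent copies of a variable $g$ with $\PP[g=kq]=q(1-q)^{k-1}$, $k\ge1$. The scaled gaps between arrivals are also i.i.d.\ copies of $g$. We use $y-y^2-q\le\PP[g\le y]\le y$, and $\E[f(g);g\le y]\le\int_0^yf$ for nonincreasing $f\ge0$.

(a) Prices are positive, so we may assume $x>0$. Conditioning on $b_0$ gives
\begin{align}
\PP[\rho_0\le x]\le x\delta+\int_0^{\ell_0}\min\Big(1,\frac{x\delta}{b}\Big)db
\le x\delta\Big(2+\log^+\frac{\ell_0}{x\delta}\Big). \label{upper}
\end{align}
We have $\log^+(\ell_0/\delta)\le\Lambda+\frac12\log\Lambda\le2\Lambda$. This proves the uniform bound, and it gives $\limsup\nu([0,x])\le x$ in (II) and (III). In (I), the same conclusion holds because the integral in (\ref{upper}) is at most $\ell_0=o(S)$.

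For the lower bound in (I), use $\PP[\rho_0\le x]\ge\PP[a_0\le x\delta]=(x+o(1))S$. In (II) and (III), restrict to $S<b_0\le\ell_0/\Lambda$. Each possible value $b$ in this range has probability $(1-o(1))q$ and satisfies $x\delta/b\le x/\Lambda\to0$. Hence
\begin{align*}
\PP[\rho_0\le x]\ge(1-o(1))\,x\delta\sum_{k:\,S<kq\le\ell_0/\Lambda}\frac1k-q=(x-o(1))S,
\end{align*}
because the sum is $\log(\ell_0/(\Lambda S))+O(1)\sim\Lambda$.

(b) Given the gap $g$ between the two arrivals, their prices are independent. If $g\le\ell_0$, each is cheap with probability at most $\min(1,K\delta/g)$. This case contributes at most
\begin{align*}
\int_0^{\ell_0}\min(1,K\delta/g)^2\,dg\le\min(\ell_0,2K\delta)=o(S).
\end{align*}
If $g>\ell_0$, the first is cheap with probability at most $K\delta$. By (a), this case contributes at most $K\delta\cdot4KS=o(S)$.

(c) Given an arrival, let $g_0$ be the gap before it and $g_1,g_2,\dots$ the gaps after it. Its price depends on $g_0,g_1$, and the price of its $k$th successor depends on $g_k,g_{k+1}$. For $k\ge2$, both can lie in the window only if $g_2+\dots+g_{k-1}\le W$. These three groups of gaps are independent, and $\sum_{k\ge2}\PP[g_2+\dots+g_{k-1}\le W]=1+W$. Using (b) for $k=1$, the expected number of pairs is at most $W\big(o(S)+(4KS)^2(1+W)\big)=o(WS)$.

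(d) Once $K\delta<1$, the event forces $\min(a_0,b_0)\le K\delta$. Its probability is thus at most $2K\delta=o(S)$.
\end{Proof}

For a process $Y$, write
\begin{align*}
\av{Y}=\frac1{nqS}\sum_{t=1}^n\E[Y_t].
\end{align*}

\begin{Lemma}\label{lem:age}
Codes that satisfy (\ref{age}) have $\av{D\rho}\le1+o(1)$. Conversely, suppose that the arrival preceding each skipped arrival is used, and that $\E[D_ta_tb_t]=\delta\E[D_t\rho_t]$ for all $t$. Then $\av{D\rho}\le1$ implies (\ref{age}).
\end{Lemma}

\begin{Proof}
If $t$ is the last arrival before $s$, then $A(s)=a_s/q+D_tA(t)$. Summing over $s$ and using $\E[a_s]=1$, we get
\begin{align}
\frac1n\sum_{s=1}^n\E[A(s)]=\frac1q+\frac1n\sum_{t=1}^n\E\big[D_tA(t)\min(b_t/q,\,n-t)\big]. \label{identity}
\end{align}
We have $A(t)\ge a_t/q$, with equality if the preceding arrival is used. Once $A(t)$ is replaced by $a_t/q$, dropping the truncation at $n-t$ increases the sum by an amount bounded in $n$.

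Next, $\E[D_ta_tb_t]\ge\delta\E[D_t\rho_t]$. For $\ell\ge1$ this holds pointwise. For $\ell<1$, the encoder knows whether $b_t>\ell$. On that event, the conditional mean of $b_t$ given the encoder's information is $\ell+1\ge\bar b_t$.

The last term of (\ref{identity}) is therefore at least $(\delta S/q)\av{D\rho}=(\epsilon/q)\av{D\rho}$, up to a term that vanishes as $n\to\infty$. Under the additional hypotheses, it is at most $(\epsilon/q)\av{D\rho}$.
\end{Proof}

In particular, codes that satisfy (\ref{age}) have
\begin{align}
\av{D}\le5+o(1),\qquad \av{D\,\mathbf 1\{\rho>K\}}\le 1/K+o(1). \label{markov}
\end{align}

\subsection{Energy State Uncertainty}

We will often use the elementary inequality
\begin{align}
H_b(u)\le yu+\log(1+e^{-y})\le yu+e^{-y},\qquad u\in[0,1],\ y\in\mathbb R. \label{fenchel}
\end{align}
The next lemma shows that, to first order, the concealed entropy depends only on the number of skips.

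\begin{Lemma}\label{lem:leak}
Codes that satisfy (\ref{age}) have $m=\av{D}+o(1)$.
\end{Lemma}

\begin{Proof}
Let $d=qS\av D$. By concavity,
\begin{align*}
\tfrac1nI(E^n;X^n)\le H_b(q-d)\le H_b(q)-d\log\tfrac{1-q}{q}.
\end{align*}
Since $H_b(q)\sim q\log(1/q)$, this gives $m\ge\av D-o(1)$.

For the other direction, write $D_t=D_t'+D_t''$ with $D_t'=D_t\mathbf 1\{\rho_t(X)\le K\}$. Except in at most $2/q$ end slots, $X^n$ determines $\rho_t(X)$. Also, $\PP[\rho_t(X)\le K]\le\PP[\rho_t\le K]\le4KS$. Applying (\ref{fenchel}) on this event with $y=\log(1/q)$ gives
\begin{align*}
H(D_t'\mid X^n)\le\E[D_t]\log(1/q)+4KqS.
\end{align*}

If $D_t''=1$, then either $t$ is an expensive skip, or it is a cheap skip and a neighboring arrival is skipped too. Each expensive skip has two neighbors, so (\ref{markov}) and Lemma \ref{lem:price}(b) give $\av{D''}\le3/K+o(1)$. By (\ref{fenchel}) with $y=2\log(1/q)$,
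\begin{align*}
H(D_t'')\le2\E[D_t'']\log(1/q)+q^2.
\end{align*}
Summing these bounds controls $H(E^n|X^n)=H(D^n|X^n)$. Dividing by $nSH_b(q)$ gives $m\le\av D+6/K+o(1)$, and $K$ is arbitrary.
\end{Proof}

\subsection{Skipping Profiles}

Let $\phi_1(u)=-(1-u)\log(1-u)$ and $\phi_2(u)=H_b(u)$. For $i=1,2$, define
\begin{align}
\Phi_i(y)=\max_{0\le u\le1}\{\phi_i(u)-yu\},\qquad F_i(\kappa)=\int_{-\kappa}^\infty\Phi_i(y)\,dy.
\end{align}
Then $\Phi_1(y)=e^{y-1}-y$ for $y\le1$, $\Phi_1(y)=0$ for $y\ge1$, and $\Phi_2(y)=\log(1+e^{-y})$. Consequently,
\begin{align}
F_1(\kappa)=\begin{cases}\frac{1+\kappa^2}{2}-e^{-1-\kappa},&\kappa\ge-1,\\0,&\kappa<-1,\end{cases}
\qquad F_2(\kappa)=\int_{-\infty}^{\kappa}\log(1+e^y)\,dy.
\end{align}
The two limiting regions will be
\begin{align}
\mathcal K_i=\big\{(r,m)\in[0,\infty)^2:\ r+\kappa m\le2\sqrt{F_i(\kappa)}\ \text{ for all }\kappa\in\mathbb R\big\}. \label{region}
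\end{align}
For fixed $\lambda>0$ and $\kappa\in\mathbb R$, Lemma \ref{lem:price}(a), integration by parts and dominated convergence give
\begin{align}
\int\Phi_i(\lambda x-\kappa)\,\nu(dx)\to F_i(\kappa)/\lambda. \label{conv}
\end{align}

A \emph{profile} is a compactly supported step function $u:(0,\infty)\to[0,1]$ with $\int xu(x)\,dx<1$. It specifies the probability of skipping an arrival of price $x$.

\begin{Lemma}\label{lem:profile}
$\mathcal K_i$ is the closure of the set of pairs $(r,\int u)$, where $u$ is a profile and $0\le r\le\int\phi_i(u)$.
\end{Lemma}

\begin{Proof}
Call this closure $\mathcal P$. It is convex because $\phi_i$ is concave. Every profile satisfies $\int(\phi_i(u)+\kappa u)\le\lambda+F_i(\kappa)/\lambda$ for all $\lambda>0$. Hence $\mathcal P\subseteq\mathcal K_i$, and $\mathcal P$ is compact.

If $F_i(\kappa)>0$, take $\lambda=\sqrt{F_i(\kappa)}$ and the pointwise maximizer $u(x)=-\Phi_i'(\lambda x-\kappa)$. Integration by parts gives $\int xu=1$, and so $\int(\phi_i(u)+\kappa u)=2\sqrt{F_i(\kappa)}$. This $u$ is continuous and decays at least exponentially, so profiles approximate these integrals arbitrarily well. If $F_i(\kappa)=0$, take $u=0$. In either case, $\max_{\mathcal P}(r+\kappa m)=2\sqrt{F_i(\kappa)}$.

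A point of $[0,\infty)^2\setminus\mathcal P$ also lies outside the closed convex set $\mathcal P-([0,\infty)\times\{0\})$. It is therefore strictly separated from $\mathcal P$ by a linear functional with a nonnegative coefficient of $r$. By compactness, this coefficient can be made positive. The point then violates one of the inequalities in (\ref{region}).
\end{Proof}

Both achievability proofs use the following construction. Fix a profile that equals $u_j$ on $I_j$, where the intervals $I_1,\dots,I_k$ partition $(0,K]$, and that vanishes beyond $K\ge1$. In regime (I) we take $L=0$. This is admissible, and it changes $S$ only by a factor $1+o(1)$.

Divide time into blocks of $w=\lceil1/(q\sqrt S)\rceil$ slots, so that $W=qw\to\infty$ and $WS\to0$. A slot is \emph{inner} if every slot within distance $1/q$ of it lies in the same block. An arrival is \emph{eligible} if it is inner and cheap and, in (II) and (III), also has $a_t\le1$ and $b_t\le\ell_0$. Eligibility is determined within the block and is known to the encoder at time $t$. It cannot be created by removing other arrivals.

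The first eligible arrival of a block is its \emph{candidate}. The type $T$ of the block is $j$ if the candidate's price lies in $I_j$, and is $0$ if there is no candidate. By Lemma \ref{lem:price}(a), (c) and (d), for every fixed interval $I\subseteq(0,K]$,
\begin{align}
\PP[\text{the candidate has price in }I]=WS(|I|+o(1)),\qquad
\PP[\text{two or more eligible arrivals}]=o(WS). \label{cand}
\end{align}
Finally, group the blocks into frames of $h$ blocks. A \emph{strategy} is a map from the arrivals $\bE$ of a frame to its inputs $\bX$ that respects the lookahead.

\begin{Lemma}\label{lem:ach}
Let $U$ be a random strategy, independent of $\bE$, that skips only candidates. Suppose that, given $\bE$, each candidate of type $j$ is skipped with probability $u_j$. If $\liminf I(U;\bX)/(hWS)\ge r_0$, then every pair $(r,\int u)$ with $0\le r\le r_0$ is a limit of points of $\mathcal R$.
\end{Lemma}

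\begin{Proof}
The frames form a discrete memoryless channel from $U$ to $\bX$. By the constant composition coding theorem \cite{ck}, every rate below $I(U;\bX)$ per frame, as well as rate zero, is achievable with codewords whose empirical distributions converge to the law of $U$. For these codes, (\ref{cand}) gives $\av D\to\int u$ and $\av{D\rho}\to\int xu<1$.

The arrival preceding a candidate lies in the same block, so it is used. In (II) and (III), candidates have $a_tb_t=\delta\rho_t$. For $L=0$, they have $a_t=\delta\rho_t$, while $b_t$ has mean one and is independent of the encoder's information. Thus Lemma \ref{lem:age} gives (\ref{age}). Pass to a subsequence of lengths along which $I(E^n;X^n)/n$ converges. Lemma \ref{lem:leak} then gives $m\to\int u$.
\end{Proof}

\section{Long Lookahead Case: $\ell S\to\infty$}

In this case, the forecast contains many cheap arrivals. Full noncausal knowledge is included.

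\begin{Theorem}\label{thm:long}
Assume (\ref{limit}) and regime (III). Then $\mathcal R$ converges to $\mathcal K_2$ in Hausdorff distance.
\end{Theorem}

\begin{Proof}
\emph{Converse:} Fix $\lambda>0$ and $\kappa\in\mathbb R$. Since $M$ is independent of $E$,
\begin{align*}
I(M;X^n)\le H(X^n|E)\le\sum_{t=1}^nH(D_t|E_t,\rho_t).
\end{align*}
Apply the first inequality of (\ref{fenchel}) on $\{E_t=1\}$ with $y=\lambda\rho_t-\kappa$. Together with Fano's inequality, this gives
\begin{align*}
r\le\lambda\av{D\rho}-\kappa\av D+\int\Phi_2(\lambda x-\kappa)\,\nu(dx)+o(1).
\end{align*}
By Lemmas \ref{lem:age} and \ref{lem:leak} and by (\ref{conv}), we have $r+\kappa m\le\lambda+F_2(\kappa)/\lambda+o(1)$. Hence $\mathcal R$ is eventually bounded. Optimizing over $\lambda$ shows that all its limit points lie in $\mathcal K_2$.

\emph{Achievability:} Fix a profile $u$. Since $\ell S\to\infty$ and $WS\to0$, we can choose a finite $h$ with $hw\le L$ and $hWS\to\infty$. The encoder then knows each frame before it starts. Let $Q(x|e)$ be the kernel that skips the candidates independently, with probability $u_j$ for type $j$. By (\ref{cand}), under $Q$,
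\begin{align*}
H(\bX|\bE)=hWS\Big(\int\phi_2(u)+o(1)\Big).
\end{align*}

We realize $Q$ by the exponential functional representation of Li and El Gamal \cite{sfrl}. Their general bound loses a logarithm of $I(\bE;\bX)$, which can be too large here, so we estimate the information directly. Let $\xi=(\xi_x)$ be independent unit exponential variables indexed by the input patterns of a frame, and set
\begin{align*}
U(e)=\arg\min_x\ \xi_x/Q(x|e).
\end{align*}
For each $e$, the minimizer has law $Q(\cdot|e)$ and the minimum is a unit exponential variable. By Jensen's inequality, $\E[-\log\xi_{\bX}]\ge H(\bX|\bE)$.

The Donsker--Varadhan inequality states that $I(\xi;\bX)\ge\E[\psi(\xi,\bX)]-\log\E[e^{\psi(\xi,\bX')}]$, where $\bX'$ has the law of $\bX$ and is independent of $\xi$. Taking $\psi(\xi,x)=-s\log\xi_x$ with $0<s<1$ gives
\begin{align*}
I(U;\bX)=I(\xi;\bX)\ge sH(\bX|\bE)-\log\Gamma(1-s).
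\end{align*}
Divide by $hWS$, take the limit, and then let $s\uparrow1$. Lemma \ref{lem:ach} applies with $r_0=\int\phi_2(u)$. By Lemma \ref{lem:profile}, every point of the compact set $\mathcal K_2$ is a limit of points of $\mathcal R$.
\end{Proof}

\section{Causal and Short Lookahead Case: $\ell S\to0$}

Now the forecast rarely contains a cheap arrival, although it may contain many arrivals. We show that the entropy $H_b(u)$ must be replaced by its single term $-(1-u)\log(1-u)$.

\begin{Theorem}\label{thm:short}
Assume (\ref{limit}) and regime (I) or (II). Then $\mathcal R$ converges to $\mathcal K_1$ in Hausdorff distance.
\end{Theorem}

\begin{Proof}
For $Y\ge0$, let $\Ent(Y)=\E[Y\log Y]-\E[Y]\log\E[Y]$. This functional is nonnegative and homogeneous of degree one. For any finite-valued output $O$,
\begin{align}
I(U;O)=\sum_o\Ent\big(\PP[O=o\mid U]\big). \label{ent}
\end{align}

\emph{Achievability:} Fix a profile and take $h=1$. Let $U=(U_1,\dots,U_k)$ consist of independent bits with $\PP[U_j=0]=u_j$. Skip a candidate of type $j$ exactly when $U_j=0$. If the block has only one eligible arrival, then $T(\bX)=T(\bE)$ when it is used, and $T(\bX)=0$ when it is skipped. By (\ref{cand}),
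\begin{align*}
\PP[T(\bX)=j\mid U]=WS\big(|I_j|U_j+o(1)\big),\qquad 1\le j\le k.
\end{align*}
Since $\Ent(U_j)=\phi_1(u_j)$, (\ref{ent}) gives $I(U;\bX)\ge I(U;T(\bX))\ge WS(\int\phi_1(u)-o(1))$. By Lemmas \ref{lem:profile} and \ref{lem:ach}, every point of $\mathcal K_1$ is a limit of points of $\mathcal R$.

\emph{Converse:} Take any sequence of achievable pairs, with codes attaining them. Fix $\lambda>0$, $\kappa\in\mathbb R$ and $K\ge2$.

\emph{Step 1: Blocks and guards.} We now use the block length $w=\lceil q^{-1}\sqrt{\max(\ell,1)/S}\,\rceil$. With $W=qw$,
\begin{align*}
W\ge S^{-1/2},\qquad WS\to0,\qquad \ell/W\to0.
\end{align*}
Tile time periodically by blocks of $w$ slots, each followed by a guard of $L$ slots. Call blocks and guards \emph{segments}. A slot is \emph{inner} if all slots within distance $1/q$ of it lie in its segment, and is an \emph{edge} slot otherwise. The arrivals of a segment determine the prices of its inner slots.

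The fraction of edge slots is at most $4/W\le4\sqrt S$, and the fraction of guard slots is at most $\ell/W$. By Markov's inequality for a uniformly random offset of the tiling, and by (\ref{markov}), some offset satisfies both
\begin{align}
\av{D\,\mathbf 1_{\rm edge}}=O(\sqrt S),\qquad \av{D\,\mathbf 1_{\rm guard}}=o(1). \label{offset}
\end{align}
Fix this offset. Incomplete blocks at the ends of $[1,n]$ are an end effect, and we disregard their inputs.

Let $\bE_j,\bX_j$ be the arrivals and inputs of block $j$. Let $E_{\rm out}$ collect all arrivals outside the complete blocks, and put $U_j=(M,\Omega,E_{\rm out},\bE_1,\dots,\bE_{j-1})$. Then $U_j$ is independent of $\bE_j$. Because the guard absorbs the lookahead, $\bX_j$ is a function of $(U_j,\bE_j)$. In particular, $U_j$ determines $\bX_1,\dots,\bX_{j-1}$. Hence
\begin{align}
I(M;X^n)\le I(M;X^n|E_{\rm out})\le\sum_jI(U_j;\bX_j)+\sum_{t\text{ in guards}}H(D_t|E_{\rm out}). \label{single}
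\end{align}

\emph{Step 2: Exceptional skips.} For a block pattern $x$, let $N(x)$ be its number of cheap inner arrivals. A block is \emph{good} if nothing is skipped in it, or if $N(\bE)=1$ and the cheap inner arrival is the only skip. Otherwise it is \emph{bad}. Set $G_t=D_t$ in guards and bad blocks, and $G_t=0$ in good blocks.

Suppose that a bad block has $v$ skips that are expensive or in edge slots. If $N(\bE)\le1$, then $v\ge1$ and there is at most one other skip. If $N(\bE)\ge2$, there are at most $N(\bE)(N(\bE)-1)$ other skips. So the block has at most $2v+N(\bE)(N(\bE)-1)$ skips in total. By (\ref{markov}), (\ref{offset}) and Lemma \ref{lem:price}(c),
\begin{align}
\av G\le2/K+o(1). \label{G}
\end{align}

Let $\mathcal F_t$ denote the arrivals in the segment containing $t$. For an inner slot, apply (\ref{fenchel}) on $\{E_t=1\}$ with $y=2\log K+\rho_t/K$. Lemma \ref{lem:price}(a) gives $\int e^{-x/K}\nu(dx)\le4(1+K)\le8K$, and therefore
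\begin{align*}
H(G_t|\mathcal F_t)\le2\E[G_t]\log K+\E[D_t\rho_t]/K+8qS/K.
\end{align*}
For an edge slot, take $y=\log(1/S)$ instead, which gives $H(G_t|\mathcal F_t)\le\E[D_t]\log(1/S)+qS$. Summing, and using (\ref{offset}), (\ref{G}) and Lemma \ref{lem:age}, we obtain
\begin{align}
\frac1{nqS}\sum_tH(G_t|\mathcal F_t)\le\frac{4\log K+9}{K}+o(1). \label{HG}
\end{align}

\emph{Step 3: Information in one block.} Drop the index $j$, and let $P$ be the law of $\bE$. Give the receiver $O=\bX$ if the block is good, and $O=(\bX,\bE)$ if it is bad. Then $I(U;\bX)\le I(U;O)$. Let $k_U(x)\in\{0,1\}$ indicate that nothing is skipped when $\bE=x$, and let $u(x)=1-\E[k_U(x)]$. We split the sum (\ref{ent}) into three parts.

(i) For a bad output $(x,e)$, the probability $\PP[O=(x,e)|U]$ is either $0$ or $P(e)$. Its term is therefore $-P(e)\PP[\bX=x|\bE=e]\log\PP[\bX=x|\bE=e]$. Given $e$, distinct bad outputs correspond to distinct nonzero values of the vector $(G_t)$. These terms thus sum to at most $H((G_t)|\bE)\le\sum_tH(G_t|\mathcal F_t)$, where $t$ ranges over the block.

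(ii) A good output $x$ with $N(x)\ge1$ arises only when nothing is skipped. Indeed, skipping the only cheap inner arrival leaves none, since prices cannot decrease. Hence $\PP[O=x|U]=P(x)k_U(x)$, and the term is $P(x)\phi_1(u(x))$. Patterns with $N(x)\ge2$ contribute $o(WS)$ by Lemma \ref{lem:price}(c).

For $N(x)=1$, let $y=\lambda\rho-\kappa$, where $\rho$ is the price of the cheap inner arrival. Split $u(x)=u_{\rm good}(x)+u_{\rm bad}(x)$ according to whether the block is good or bad. Since $\Phi_1(\min(y,1))=\Phi_1(y)$,
\begin{align*}
\phi_1(u(x))\le\Phi_1(y)+\min(y,1)\,u(x)\le\Phi_1(y)+y\,u_{\rm good}(x)+u_{\rm bad}(x).
\end{align*}
As $\Phi_1\ge0$, the patterns with $N(x)=1$ contribute at most
\begin{align*}
WS\int\Phi_1(\lambda s-\kappa)\,\nu(ds)+\sum_t\E[(D_t-G_t)(\lambda\rho_t-\kappa)]+\PP[\text{bad},\,N(\bE)=1].
\end{align*}

(iii) A good output $x$ with $N(x)=0$ arises either from $\bE=x$, or from $x$ with one cheap inner arrival inserted. An insertion at $t$ multiplies $P(x)$ by $q/(1-q)$ and does not change the price at $t$. Thus $\PP[O=x|U]=P(x)Y$, where $Y=k_U(x)+z_U(x)$ and
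\begin{align*}
0\le z_U(x)\le Z(x):=\frac q{1-q}\,\#\{\text{inner }t:\ x_t=0,\ \rho_t(x)\le K\}.
\end{align*}
From $y-1\le y\log y\le y(y-1)$, we get
\begin{align*}
\Ent(Y)\le\E[Y\log Y-Y+1]\le\E[(Y-1)^2]\le u(x)+Z(x)^2.
\end{align*}
When $N(\bE)=0$, any skip makes the block bad. These outputs therefore contribute at most $\PP[\text{bad},\,N(\bE)=0]+\E[Z(\bE)^2]$.

\emph{Step 4: The second moment of $Z$.} Give weight $q/(1-q)$ to every slot with $E_t=0$ and $\rho_t\le K$, so that $Z=Z(\bE)$ is the weight of the inner slots of the block. The total weight $z(g)$ inside a gap depends only on the scaled length $g$ of the gap. Once $K\delta<1$ and $q\le1/2$, a weighted slot has $\min(a_t,b_t)\le\sqrt{K\delta}$, and so $z(g)\le4\sqrt{K\delta}$.

Gaps occur at rate $q$ per slot, and weight occurs at rate $q\PP[\rho_0\le K]$. Hence $\E[z(g)]=\PP[\rho_0\le K]\le4KS$ and $\E[Z]\le4KWS$.

Whether a slot is weighted is determined by the sequence up to the first arrival $\tau$ after that slot. The gaps after $\tau$ are independent of that sequence. On average, at most $1+W$ of them start before $\tau+w$. By Wald's identity, their expected total weight is at most $4KS(1+W)$. Separating pairs of slots in the same gap from pairs in different gaps gives
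\begin{align*}
\E[Z^2]\le\E[Z]\big(4\sqrt{K\delta}+8KS(1+W)\big)=o(WS).
\end{align*}

\emph{Step 5: Summation.} There are at most $n/w$ blocks, and the $o(WS)$ terms above do not depend on the block or the code. Also, $\PP[\text{bad}]\le\sum_t\E[G_t]$ in each block. Inserting Steps 3 and 4 into (\ref{single}) and using Fano's inequality yields
\begin{align*}
r\le\int\Phi_1(\lambda s-\kappa)\,\nu(ds)+\lambda\av{D\rho}-\kappa\av D+(1+|\kappa|)\av G+\frac1{nqS}\sum_tH(G_t|\mathcal F_t)+o(1).
\end{align*}
By Lemmas \ref{lem:age} and \ref{lem:leak}, and by (\ref{conv}), (\ref{G}) and (\ref{HG}),
\begin{align*}
\limsup\,(r+\kappa m)\le\lambda+\frac{F_1(\kappa)}{\lambda}+\frac{4\log K+11+2|\kappa|}{K}.
\end{align*}
Let $K\to\infty$ and optimize over $\lambda$. Then $\mathcal R$ is eventually bounded, and all its limit points lie in $\mathcal K_1$.
\end{Proof}

\section{Numerical Results}\label{sec:num}

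We first evaluate the extreme points of the two regions. The proof of Lemma \ref{lem:profile} shows that the largest $r$ in $\mathcal K_i$ is $2\sqrt{F_i(0)}$. Since $F_1(0)=\frac12-\frac1e$ and $F_2(0)=\frac{\pi^2}{12}$, this proves (\ref{cap}). The two constants are about $0.727$ and $1.814$, and their ratio is about $2.495$. The largest $m$ is $\lim_{\kappa\to\infty}2\sqrt{F_i(\kappa)}/\kappa=\sqrt2$ in both regions. Under (\ref{limit}), with $\ell\sim\epsilon^{-\gamma}$ for a fixed $\gamma$ in the last three rows, the leading terms are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Encoder & Largest rate (nats per slot) & Largest concealed fraction\\ \hline
Formulas of \cite{oyu} & at most $q\epsilon$ & at most $\epsilon$\\
$L=0$ & $q\sqrt{(2-4/e)\,\epsilon}$ & $\sqrt{2\epsilon}$\\
$-\frac12<\gamma\le0$ & $q\sqrt{(1-2/e)(1+2\gamma)\,\epsilon\log(1/\epsilon)}$ & $\sqrt{(1+2\gamma)\,\epsilon\log(1/\epsilon)}$\\
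$0\le\gamma<\frac12$ & $q\sqrt{(1-2/e)\,\epsilon\log(1/\epsilon)}$ & $\sqrt{\epsilon\log(1/\epsilon)}$\\
$\gamma\ge\frac12$, or $L=\infty$ & $\pi q\sqrt{\epsilon\log(1/\epsilon)/6}$ & $\sqrt{\epsilon\log(1/\epsilon)}$
\end{tabular}
\end{center}

The gain from memory is also visible at the operating point of \cite{oyu}, where $q=0.2$ and a rate of $0.05$ bits is required. That paper reports that this rate cannot be reached without a battery when $c_a<5.54$.

Consider the following causal scheme, which codes over inter-update times as in \cite{unit}. After each update, a code symbol $U\in\{0,1\}^4$ specifies which of the next four slots may be used. All later slots may be used. The transmitter updates at the first arrival in a permitted slot. This defines a memoryless channel from $U$ to the inter-update time $V$. With independent bits of mean $0.6$,
\begin{align*}
\PP[V\ge v]=\begin{cases}0.88^{\,v-1},&1\le v\le5,\\ 0.88^4\cdot0.8^{\,v-5},&v\ge5,\end{cases}
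\qquad I(U;V)=\big(H_b(0.12)-0.6H_b(0.2)\big)\sum_{v=1}^4 0.88^{\,v-1}.
\end{align*}
This gives $I(U;V)\approx0.3209$ bits, $\E[V]\approx6.334$ and $\E[V^2]\approx63.26$. A constant composition codeword of $(1-\eta)n/\E[V]$ symbols finishes within $n$ slots with probability tending to one, after which every arrival is used. As $\eta\downarrow0$, the rate and age approach
\begin{align*}
\frac{I(U;V)}{\E[V]}\approx0.0507\text{ bits},\qquad \frac{\E[V^2]}{2\E[V]}\approx4.993.
\end{align*}
The required rate is therefore achievable with $c_a=5$, where the memoryless formula gives about $0.0277$ bits.

\section{Conclusion}

We determined the first-order trade-off among average age, message rate and state uncertainty for a batteryless transmitter, when $\epsilon\to0$, $q=o(\sqrt\epsilon)$, and the lookahead avoids two critical windows. Memory improves on the memoryless formulas by a factor of order $1/\sqrt\epsilon$. A forecast adds at most a further factor of order $\sqrt{\log(1/\epsilon)}$. One mean interarrival time of lookahead suffices for the largest concealed fraction, whereas the noncausal capacity is out of reach as long as $\ell S\to0$. It remains open to find the region in the windows $\ell\asymp\sqrt\epsilon$ and $\ell\asymp1/S$, and to treat finite lookahead at fixed $q$ and $\epsilon$.

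\end{document}
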